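# EFFICIENT DENSITY ESTIMATION FOR ONE-DIMENSIONAL DYNAMICAL SYSTEMS WITH DISCONTINUITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the invariant density of an unknown piecewise expanding map $T$, with finitely many branches and mixing on an interval, from $n$ exactly observed steps of one orbit. If $\log|T'|$ has bounded variation, an estimate without tuning parameter has mean $\mathbb L^1$ error $O(\log n/n)$. For almost every such map with $C^3$ expanding branches, in the sense of prevalence, we find the best possible limit law. The $\mathbb L^1$ error of a second estimate, multiplied by $hn/\log n$, converges to a Gamma law of shape $D$, where $h$ is the entropy and $D$ the number of discontinuities in the attractor. No estimate does better in the local minimax sense. When the map, in a transversal family, and the evaluation points are drawn at random, we also obtain a pointwise Central Limit Theorem with rate $n/\sqrt{\log n}$ and mixed normal limit.

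**Mathematics Subject Classification.** 37E05, 37M10, 37A50, 62G07, 62G20.

*Keywords and phrases:* Lasota–Yorke maps, invariant density, Perron–Frobenius operator, asymptotic efficiency, prevalence.

## 1. Introduction

Let $T$ be a mixing piecewise expanding map of $[0,1]$ with invariant density $f$. Let $X_0$ have density $f$ and let $X_k=T^kX_0$. The map is unknown, and $f$ is to be estimated from $X_0,\dots,X_n$. For the estimate $f_n^K$ with kernel $K$ and bandwidth $b_n\to0$, $nb_n\to\infty$, Prieur [18] shows that at almost every point of the support

$$\sqrt{nb_n}\,\big[f_n^K(x)-\mathbf Ef_n^K(x)\big]\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\Big(0,\ f(x)\int K^2\Big),\tag{1.1}$$

as for independent data. Other rates for kernel estimates are given by Bosq and Guégan [2] and by Hang *et al.* [8]. All are slower than $n^{-1/2}$.

Our aim is to determine exactly how well the orbit allows one to estimate $f$. We first reach the rate $\log n/n$ in $\mathbb L^1$ for all the Lasota–Yorke maps of [18] with bounded derivative. Then, for almost every piecewise $C^3$ expanding map satisfying the mixing Assumption 2.2 below, we construct an estimate $\tilde f_n$ such that

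$$\frac{hn}{\log n}\,\|\tilde f_n-f\|_1\xrightarrow[n\to\infty]{\mathcal D}\Gamma_D:=E_1+\dots+E_D,\tag{1.2}$$

and we prove that this law cannot be improved. Here $h=\int f\log|T'|$ is the entropy, $D$ is the number of discontinuities of $T$ in the support of $f$, and the $E_j$ are independent standard exponential variables.

The reason for (1.2) is as follows. The orbit reveals the branches very accurately, but it locates a discontinuity only within a gap of order $1/n$. The mass which is sent through the wrong branch then travels as a narrow spike for $\log n/h$ steps before it spreads out.

Our starting point is Remark 6.5 of [18], where iterates of the Perron–Frobenius operator are considered as approximations of $f$, and set aside because they require the iterated preimages under $T$. Optimal rates for estimating the map itself were studied by Guerre and Maës [7]. For a known map, there is a large literature on the computation of $f$ (see [3, 6]), and Bose and Murray [1] found the exact order $\log n/n$ for Ulam's method with $n$ cells. Numerical gains from reweighting chaotic data are reported in [19]. The modulus of continuity $\varepsilon\log(1/\varepsilon)$ of $T\mapsto f$ is due to Keller [13]. Typical points and limit theorems in one-parameter families were obtained by Schnellmann [20, 21]. De Lima and Smania [4] found a normalization by the square root of a logarithm for perturbations of unimodal maps.

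Section 2 defines the classes of maps. Section 3 gives the rate $\log n/n$. Section 4 contains the main results: the limit law (1.2) and its optimality. In Section 5 we show that their hypothesis holds for almost every mixing map. Section 6 gives a pointwise counterpart of (1.1) for a random map, and Section 7 removes stationarity.

## 2. Definition of the classes of transformations

Functions are identified when they agree almost everywhere. We write $\mathcal V(q)$ for the variation of $q$ on $[0,1]$ and $\|q\|_{\mathcal{BV}}=\mathcal V(q)+\|q\|_1\ge\|q\|_\infty$. The Perron–Frobenius operator is $\mathcal Lq(y)=\sum_{Tx=y}q(x)/|T'(x)|$. The length of an interval $J$ is $|J|$, and $|\cdot|$ is the maximum norm on vectors. Constants $C,c>0$ do not depend on $n$.

The class $\mathcal T_0$ consists of the maps satisfying the next two assumptions.

**Assumption 2.1.** *(regularity). There are break points $0=c_0<\dots<c_N=1$ such that on each $(c_{i-1},c_i)$ the map $T$ is $C^1$ and $\log|T'|$ is finite, with variation at most $V$.*

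**Assumption 2.2.** *(mixing). There are a density $f$, a compact interval $I_*$ and constants $\kappa,\gamma>0$, $0<\rho<1$ such that*

$$\Big\|\mathcal L^kq-f\int q\Big\|_{\mathcal{BV}}\le\kappa\rho^k\|q\|_{\mathcal{BV}}\qquad(k\ge0,\ q\in\mathcal{BV}),\tag{2.1}$$

$$f\ge\gamma\ \text{ on } I_*,\qquad f=0\ \text{ outside } I_*.\tag{2.2}$$

It is classical that Assumption 2.2 holds under Assumptions 5.1–5.3 of [18] (see [10, 17, 22]). We put $\mathrm d\mu=f\,\mathrm dx$. Almost every orbit enters $I_*$, so the ergodic theorem gives

$$k^{-1}\log|(T^k)'(x)|\to h\quad\text{for Lebesgue almost every }x\in[0,1].\tag{2.3}$$

**Smooth maps.** Fix $N$. Let $\mathcal O$ be the open set of those $(F_1,\dots,F_N,c_1,\dots,c_{N-1})\in C^3([0,1])^N\times\mathbb R^{N-1}$ for which $0<c_1<\dots<c_{N-1}<1$, and $|F_i'|>1$, $0<F_i<1$ on $[c_{i-1},c_i]$. Such an element is identified with the map $T$ equal to $F_i$ on $(c_{i-1},c_i)$.

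A subset of $\mathcal O$ is *negligible* if it is covered by countably many Borel sets, each of which meets all the translates of some finite-dimensional subspace in Lebesgue null sets. Negligible sets are shy in the sense of Hunt, Sauer and Yorke [11], and so have empty interior. "Almost every map" refers to this notion.

An *end* is a pair $e=(i,c)$ with $c\in\{c_{i-1},c_i\}$. Its orbit is $x_1^e=F_i(c)$, $x_{k+1}^e=T(x_k^e)$. We say that $T$ has *no connection* if no $x_k^e$ is a break point. Let $s_k$ be the smallest distance between two entries of the list

$$c_0,\dots,c_N,\qquad x_l^e\quad(1\le l\le k,\ e\text{ an end}).$$

The class $\mathcal G$ consists of the maps of $\mathcal O\cap\mathcal T_0$ which also satisfy:

**Assumption 2.3.** *(typical ends). We have $s_k>0$ for all $k$, $\log s_k=o(k)$, and $k^{-1}\log|(T^k)'(x_1^e)|\to h$ for every end $e$.*

A map of $\mathcal G$ has no connection and is discontinuous at $c_1,\dots,c_{N-1}$.

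A *cylinder* of order $\ell$ is a nonempty open interval formed by the points whose first $\ell$ positions lie in prescribed intervals $(c_{i-1},c_i)$. The sequence of indices is its *word*. For $T\in\mathcal O$ the successive images of a cylinder grow geometrically. Hence the variation of $\log|(T^\ell)'|$ on it is bounded independently of $\ell$ (*bounded distortion*).

**Lemma 2.1.** *Let $T\in\mathcal O$ have no connection.*

*(a) For each $\ell$, all maps close enough to $T$ have the same words of length $\ell$, and the cylinders and their images depend continuously on the map.*

*(b) There are $C$ and $\alpha<1$ such that all maps $S$ close enough to $T$ satisfy*

$$\|\mathcal L_S^kq\|_{\mathcal{BV}}\le C\alpha^k\|q\|_{\mathcal{BV}}+C\|q\|_1\qquad(k\ge0).\tag{2.4}$$

*Proof of Lemma 2.1.* By induction, the image under $T^\ell$ of a cylinder of order $\ell$ has its endpoints among the $x_l^e$, $l\le\ell$. These are not break points and they move continuously, which gives (a).

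Choose $\ell$ with $\inf|(T^\ell)'|>4$. By (a), the lengths of the cylinders of order $\ell$ are bounded below near $T$. The inequality of Lasota and Yorke [16] then gives $\mathcal V(\mathcal L_S^\ell q)\le\frac12\mathcal V(q)+C\|q\|_1$ and $\|\mathcal L_S\|_{\mathcal{BV}}\le C$, uniformly in $S$. Iterating gives (b). □

## 3. Convergence in mean in the stationary case

Let $z_1<\dots<z_n$ be the points $X_0,\dots,X_{n-1}$ in increasing order. The values $y_i=T(z_i)$ are observed. By mixing, the observations are almost surely distinct. Let $J_i=[z_i,z_{i+1}]$, let $J_i'$ be the interval with endpoints $y_i,y_{i+1}$, and set

$$Pq=\sum_{i=1}^{n-1}\Big(\int_{J_i}q\Big)\frac{\mathbf 1_{J_i'}}{|J_i'|}.$$

This contraction of $\mathbb L^1$ is a piecewise linear Markov approximation (see [3]), on the partition which the orbit itself provides. Let $g_0$ be the uniform density on $[z_1,z_n]$, let $g_m=P^mg_0$ and $L=\lceil\log n\rceil$. We define $\hat f_n=g_{\hat m}$, where $\hat m$ is the smallest minimizer of

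$$m\mapsto\|g_{m+L}-g_m\|_1+\frac mn.\tag{3.1}$$

**Theorem 3.1.** *Let $T\in\mathcal T_0$. There is a constant $C$, depending only on $N,V,\kappa,\rho,\gamma$, such that for $n\ge2$*

$$\mathbf E\|\hat f_n-f\|_1\le C\,\frac{\log n}{n}.$$

**Remark 3.1.** Each $g_m$ is a step function with jumps at the observations, so one iteration costs $O(n)$ arithmetic operations. The search can stop when $m/n$ exceeds the best value found. The proof shows that this takes $O(\log n)$ iterations on average.

**Remark 3.2.** Decay of correlations alone cannot give such a bound. Let $\varphi$ be a 1-Lipschitz density on $[0,1]$, so that $\varphi\ge1/2$, and let $\Phi$ be its distribution function. Put $T(x)=\Phi^{-1}(Mx+U_i \bmod 1)$ on the $i$-th interval of length $1/M$.

Each point has one preimage in each interval, whence $\|\mathcal Lq-\varphi\int q\|_{\mathcal{BV}}\le C\|q\|_{\mathcal{BV}}/M$. For large $M$, Assumption 2.2 thus holds with absolute constants, and $\|f-\varphi\|_\infty\le C/M$. If the $U_i$ are independent and uniform, each new observation is an independent draw from $\varphi$ until some interval is visited twice. Letting $M\to\infty$, the minimax risk under Assumption 2.2 alone is at least that for independent data, which has order $n^{-1/3}$ [5].

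We need two lemmas.

**Lemma 3.1.** *Let $T\in\mathcal T_0$. An interval $J\subset I_*$ contains no $z_i$ with probability at most $Ce^{-cn|J|}$.*

**Lemma 3.2.** *Let $T\in\mathcal T_0$, and let $q\in\mathcal{BV}$ be non-random and vanish outside $I_*$. Then*

$$\big(\mathbf E\|(P-\mathcal L)q\|_1^2\big)^{1/2}\le C\|q\|_{\mathcal{BV}}/n.$$

*Proof of Lemma 3.1.* The reversed orbit is a stationary Markov chain on $I_*$ with kernel $u\mapsto\mathcal L(uf)/f$. By (2.1) and (2.2), there is a constant $B$ such that, from almost every state and for every $\ell$, the mean number of visits to $J$ in the next $\ell$ steps is within $B$ of $\ell\mu(J)$.

Let $\pi$ be the probability of at least one visit. Conditioning on the first visit gives

$$\ell\mu(J)-B\le\pi\,(1+\ell\mu(J)+B).$$

Hence $\pi\ge1/2$ for $\ell=\lceil(3B+1)/\mu(J)\rceil$. The probability of no visit at all is therefore at most $2^{-\lfloor(n-1)/\ell\rfloor}$, and $\mu(J)\ge\gamma|J|$. □

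*Proof of Lemma 3.2.* For $x\in I_*$, let $\Delta(x)$ be the length of the component of $I_*\setminus\{z_1,\dots,z_n\}$ containing $x$ (zero if $x$ is some $z_i$). Lemma 3.1 gives $\mathbf E\Delta(x)^2\le C/n^2$. Comparing $q$ with its mean on $J_i$, we get

$$\|(P-\mathcal L)(q\mathbf 1_{J_i})\|_1\le2|J_i|\operatorname{osc}_{J_i}q+\|q\|_\infty\|(P-\mathcal L)\mathbf 1_{J_i}\|_1.$$

The last norm is at most $2|J_i|$. If $J_i$ contains no break point, it equals

$$\int_{J_i}\Big|1-|T'|\frac{|J_i|}{|J_i'|}\Big|\le e^V|J_i|\operatorname{osc}_{J_i}\log|T'|.$$

The part of $q$ outside $[z_1,z_n]$ contributes at most $\|q\|_\infty\sum_{x\in\partial I_*}\Delta(x)$.

Therefore $\|(P-\mathcal L)q\|_1\le\int_{I_*}\Delta\,\mathrm d\omega$ for a non-random measure $\omega$ of mass at most $C\|q\|_{\mathcal{BV}}$. This measure combines the variation measures of $q$ and $\log|T'|$ with atoms at the break points and on $\partial I_*$. Minkowski's inequality ends the proof. □

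*Proof of Theorem 3.1.* Let $u$ be the uniform density on $I_*$, and let

$$\varepsilon=\frac1n+\|g_0-u\|_1+\|(P-\mathcal L)f\|_1+\sum_{k\ge0}\|(P-\mathcal L)(\mathcal L^ku-f)\|_1.$$

The two lemmas and (2.1) give $\mathbf E\varepsilon^2\le C/n^2$. From

$$P^m-\mathcal L^m=\sum_{k<m}P^{m-1-k}(P-\mathcal L)\mathcal L^k\tag{3.2}$$

we obtain $\|g_m-f\|_1\le(m+1)\varepsilon+C\rho^m$. Fix an integer $K\ge1/\log(1/\rho)$. Then $\|g_m-f\|_1\le Cm\varepsilon$ for all $m\ge KL$.

The value of (3.1) at $m=KL$ is thus at most $CL\varepsilon$. Consequently $\|g_{\hat m+L}-g_{\hat m}\|_1\le CL\varepsilon$ and $\hat m\le CLn\varepsilon$. As $P$ is a contraction,

$$\|g_{\hat m}-f\|_1\le K\|g_{\hat m+L}-g_{\hat m}\|_1+\|g_{\hat m+KL}-f\|_1\le CLn\varepsilon^2.$$

It remains to take expectations. □

## 4. An optimal limit theorem in the stationary case

We refine the interpolation by the stencil rule of Harten *et al.* [9]. For each $i$, consider the triples of consecutive points among $z_1,\dots,z_n$ which contain $z_i$. Interpolate the observed values on each triple by a polynomial of degree at most two. Let $\pi_i$ be the one with the smallest $|\pi_i''|$, the leftmost in case of a tie.

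Define $\tilde T:\mathbb R\to\mathbb R$ by $\tilde T=\pi_i$ on the *cell* of $z_i$, that is, on the points nearer to $z_i$ than to the other $z_l$. Its Perron–Frobenius operator $\tilde{\mathcal L}$ is well defined, since no $\pi_i$ is constant. Our estimate is

$$\tilde f_n=\tilde{\mathcal L}^{m_n}g_0,\qquad m_n=\lceil\log^2n\rceil.\tag{4.1}$$

It uses nothing but the observations.

Let $T\in\mathcal G$, let $\mathcal J=\{j:c_j\in I_*\}$ and $D=\operatorname{card}\mathcal J$. Expansion forces $D\ge1$. For small $\delta\in\mathbb R^{\mathcal J}$, let $T_\delta$ be the map with the same branches and with $c_j$ moved to $c_j+\delta_j$ for $j\in\mathcal J$. Its operator is $\mathcal L_\delta$, its invariant density is $f_\delta$ (see Lem. 4.1), and the law of its stationary orbit is $\mathbf P_\delta$.

**Theorem 4.1.** *Let $T\in\mathcal G$ and let $(\theta_n)$ be a bounded sequence in $\mathbb R^{\mathcal J}$. Under $\mathbf P_{\theta_n/n}$,*

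$$\frac{hn}{\log n}\,\|\tilde f_n-f_{\theta_n/n}\|_1\xrightarrow[n\to\infty]{\mathcal D}\Gamma_D.$$

*Moreover, for the map $T$ itself, $\ \mathbf E\|\tilde f_n-f\|_1\sim\dfrac Dh\,\dfrac{\log n}n$.*

**Theorem 4.2.** *Let $\varphi_n$ be arbitrary measurable functions of $X_0,\dots,X_n$ with values in $\mathbb L^1$.*

*(a) For all $T\in\mathcal G$, $t>0$ and $M>0$,*

$$\limsup_{n\to\infty}\frac1{(2M)^D}\int_{|\theta|\le M}\mathbf P_{\theta/n}\Big(\frac{hn}{\log n}\|\varphi_n-f_{\theta/n}\|_1\le t\Big)\mathrm d\theta\le\mathbf P(\Gamma_D\le t)+\frac D{\gamma M}.$$

*(b) For all $T\in\mathcal G$ outside a negligible set, and all $t>0$,*

$$\liminf_{n\to\infty}\mathbf P_0\Big(\frac{hn}{\log n}\|\varphi_n-f\|_1\le t\Big)\le\mathbf P(\Gamma_D\le t).$$

**Remark 4.1.** In (a) the estimate may depend on the branches of $T$. Knowing them therefore brings no gain at first order. Continuous maps and Markov maps are not in $\mathcal G$, and for them we only claim Theorem 3.1.

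**Application 4.1.** Let $\hat D$ be the number of $i$ with $|y_{i+1}-y_i|>n^{-1/2}$, and let $\hat h=n^{-1}\sum_i\log|\pi_i'(z_i)|$. For $T\in\mathcal G$, Lemma 4.3(b), (4.5) and the ergodic theorem show that both are consistent. If $t_D$ is a given quantile of $\Gamma_D$, the $\mathbb L^1$ ball with centre $\tilde f_n$ and radius $t_{\hat D}\log n/(\hat hn)$ is thus a confidence set of asymptotically exact level.

The proofs rest on three lemmas, in which $T\in\mathcal G$. The first begins with a standard stability argument [13, 14].

**Lemma 4.1.** *(a) For small $\delta$, $T_\delta$ satisfies (2.1) with a density $f_\delta$ and with constants independent of $\delta$. Moreover $\|f_\delta-f\|_1\le C|\delta|\log(1/|\delta|)$.*

*(b) For $j\in\mathcal J$, the point $c_j$ is interior to $I_*$, $f$ is continuous at $c_j$, and $f_\delta(x)\to f(c_j)$ as $(\delta,x)\to(0,c_j)$.*

*(c) For small $r$ and $|\delta|\le r$, every $T_\delta$-orbit starting within $r$ of $I_*$ stays within $Cr$ of $I_*$.*

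**Lemma 4.2.** *Put $|\theta|_*=2\sum_{j\in\mathcal J}f(c_j)|\theta_j|$. For every $M$, uniformly in $|\theta|,|\theta'|\le M$,*

$$\frac{hn}{\log n}\,\|f_{\theta/n}-f_{\theta'/n}\|_1\xrightarrow[n\to\infty]{}|\theta-\theta'|_*.$$

**Lemma 4.3.** *Let $\delta=\theta_n/n$ with $(\theta_n)$ bounded. Let $\xi_j^-/n$ and $\xi_j^+/n$ be the distances from $c_j+\delta_j$ to the nearest $z_i$ on its left and on its right. Under $\mathbf P_\delta$:*

*(a) the $2D$ variables $f(c_j)\xi_j^\pm$ converge jointly to independent standard exponential variables;*

*(b) with probability $1-O(n^{-2})$, every subinterval of $I_*$ of length $n^{-3/4}$ contains some $z_i$.*

*Proof of Lemma 4.1.* (a) The maps $T_\delta$ and $T$ differ on a set of length at most $D|\delta|$, so $\|(\mathcal L_\delta-\mathcal L)q\|_1\le2D|\delta|\,\|q\|_\infty$. If $\int q=0$, then (2.1), (2.4) and a telescoping sum as in (3.2) give

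$$\|\mathcal L_\delta^{2k}q\|_{\mathcal{BV}}\le C\alpha^k\|q\|_{\mathcal{BV}}+C\|\mathcal L_\delta^kq\|_1\le C(\alpha^k+\rho^k+k|\delta|)\|q\|_{\mathcal{BV}}.$$

For a suitable $k$ and all small $\delta$, the factor is below $1/2$. Thus $\mathcal L_\delta^k1$ converges in $\mathcal{BV}$ to a density $f_\delta$, and (2.1) holds uniformly. We keep the letter $\rho$ for the new rate. Finally $\|\mathcal L_\delta^kf-f\|_1\le Ck|\delta|$ and $\|\mathcal L_\delta^kf-f_\delta\|_1\le C\rho^k$, and we take $k$ of order $\log(1/|\delta|)$.

(b) Let $x$ be different from all the $x_l^e$, and fix $k$. The branches do not depend on $\delta$. By Lemma 2.1(a) and its proof, there is a neighbourhood of $x$ on which $\mathcal L_\delta^k1$ is continuous and equal to $\mathcal L^k1$, for all small $\delta$. As $\|f_\delta-\mathcal L_\delta^k1\|_\infty\le C\rho^k$, the function $(\delta,y)\mapsto f_\delta(y)$ is continuous at $(0,x)$.

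This applies to $x=c_j$. On the other hand, $I_*\subset(0,1)$ and $f$ jumps at both endpoints of $I_*$. These endpoints are therefore among the $x_l^e$, and are not break points.

(c) Let $Y\subset I_*$ consist of the endpoints of $I_*$ and the values $F_j(c_j),F_{j+1}(c_j)$ for $j\in\mathcal J$. For $y\in Y$, the points $y,Ty,T^2y$ lie in $I_*$ and are distinct by Assumption 2.3. One of them is thus interior to $I_*$. So is $T^2y$, because the branches are open maps.

It follows that a $T_\delta$-orbit which is within $O(r)$ of $Y$ stays within $O(r)$ of $I_*$ for two steps, and is then in $I_*$. From $I_*$, it can only move to $I_*$ or to within $O(|\delta|)$ of $Y$. □

*Proof of Lemma 4.2.* Put $\delta=\theta/n$ and $\delta'=\theta'/n$. We have

$$f_\delta-f_{\delta'}=\sum_{k\ge0}\mathcal L_\delta^kw,\qquad w=(\mathcal L_\delta-\mathcal L_{\delta'})f_{\delta'}.\tag{4.2}$$

Let $A_j$ be the interval between $c_j+\delta_j'$ and $c_j+\delta_j$. Then $w=\sum_ew_e$, the sum being over the ends $j^-=(j,c_j)$ and $j^+=(j+1,c_j)$ with $j\in\mathcal J$. Up to sign, $w_{j^-}$ and $w_{j^+}$ are the densities of the images of $f_{\delta'}\mathbf 1_{A_j}\mathrm dx$ under $F_j$ and $F_{j+1}$. By Lemma 4.1(b),

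$$\int w_{j^-}=-\int w_{j^+}=\frac{f(c_j)(\theta_j-\theta_j')+o(1)}n.\tag{4.3}$$

Fix $\eta\in(0,1)$ and let $k_n=\lfloor(1-\eta)\log n/h\rfloor$. Assumption 2.3 gives $|(T^{k_n})'(x_1^e)|=n^{1-\eta+o(1)}$ and $s_{k_n+1}=n^{-o(1)}$.

• **Study of the terms $k<k_n$.** Map $[c_j-M/n,c_j+M/n]$ by the branch of $e$, and then by $T_\delta^k$. By induction on $k\le k_n$ and bounded distortion, the result is an interval containing $x_{k+1}^e$, of length at most

$$C|(T^k)'(x_1^e)|/n\le n^{-\eta/2}<s_{k_n+1}/3$$

for large $n$. Indeed, such an interval meets no break point of $T$ or $T_\delta$, so the induction continues. These intervals are pairwise disjoint, and they carry the functions $\mathcal L_\delta^kw_e$, each of which has constant sign. Hence

$$\Big\|\sum_{k<k_n}\mathcal L_\delta^kw\Big\|_1=k_n\sum_e\|w_e\|_1=\frac{k_n}n\big(|\theta-\theta'|_*+o(1)\big).$$

• **Study of the terms $k\ge k_n$.** As long as the above interval has not been cut, bounded distortion and $\|f_{\delta'}\|_{\mathcal{BV}}\le C$ give

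$$\|\mathcal L_\delta^kw_e\|_{\mathcal{BV}}\le C/|(T^k)'(x_1^e)|.\tag{4.4}$$

So $\mathcal L_\delta^{k_n}w$ has integral zero, $\mathbb L^1$ norm at most $C/n$, and $\mathcal{BV}$ norm at most $n^{2\eta-1}$. By Lemma 4.1(a),

$$\sum_{k\ge k_n}\|\mathcal L_\delta^kw\|_1\le\frac Cn\sum_{i\ge0}\min(1,\rho^in^{2\eta})\le C\,\frac{1+\eta\log n}n,$$

with $C$ independent of $\eta$. Let $n\to\infty$, and then $\eta\to0$. □

*Proof of Lemma 4.3.* (a) This is an exponential hitting law of a familiar kind (see [15]). We give the proof because the map varies with $n$. Fix $t_j^\pm\ge0$ and put

$$A=\bigcup_{j\in\mathcal J}\big[c_j+\delta_j-t_j^-/n,\ c_j+\delta_j+t_j^+/n\big],\qquad p_n=\int_Af_\delta.$$

Then $np_n\to\sum_jf(c_j)(t_j^-+t_j^+)$, and $\|\mathcal L_\delta^i(\mathbf 1_Af_\delta)-p_nf_\delta\|_\infty\le C\rho^i$. Thus $\mathbf P_\delta(X_0\in A,X_i\in A)\le p_n^2+C\rho^i/n$. For fixed $i\ge1$ this probability vanishes when $n$ is large, since $T$ has no connection. Its sum over $1\le i\le m_n$ is therefore $o(1/n)$.

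Let $u_k=\mathbf P_\delta(X_0,\dots,X_{k-1}\notin A)$. Uniformly in $k\le n$,

$$\begin{aligned}u_k-u_{k+1}&=\mathbf P_\delta(X_0\in A;\ X_i\notin A\text{ for }1\le i\le k)\\&=\mathbf P_\delta(X_0\in A;\ X_i\notin A\text{ for }m_n\le i\le k)+o(1/n)\\&=p_n\big(u_k+O(m_np_n)\big)+O(\rho^{m_n})+o(1/n).\end{aligned}$$

Hence $u_n=(1-p_n)^n+o(1)$, which is (a).

(b) Let $J\subset I_*$ have length $n^{-3/4}/2$. By Lemma 4.1(a), $\int_Jf_\delta\ge cn^{-3/4}$. Let $l=\lfloor n/m_n\rfloor$. Using (2.1) $l$ times, the probability that $X_0,X_{m_n},\dots,X_{(l-1)m_n}$ all avoid $J$ is at most $(1-cn^{-3/4})^l+Cl\rho^{m_n}=O(n^{-3})$. We conclude by summing over a grid of such intervals. □

*Proof of Theorem 4.1.* Put $r=n^{-3/4}$ and work on the event of Lemma 4.3(b). Since $f_\delta=\lim_k\mathcal L_\delta^kf$, Lemma 4.1(c) shows that the observations are within $C/n$ of $I_*$. Thus $z_{i+1}-z_i\le2r$ for all $i$. Define

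$$\hat\theta_j=\theta_{n,j}+\tfrac12(\xi_j^+-\xi_j^-),\qquad\hat\delta=\hat\theta/n.$$

Then $c_j+\hat\delta_j$ is the midpoint of the gap containing the true break point. In particular it is a boundary between two cells.

The second divided difference of the data is bounded on a triple lying in one branch. It has modulus at least $cr^{-2}$ on a triple which straddles a discontinuity. Every $z_i$ belongs to a triple of the first kind, so $\pi_i$ interpolates the branch $F$ which acted on $z_i$. By Rolle's theorem, at distance $O(r)$ from $z_i$,

$$|\pi_i-F|\le Cr^3,\qquad|\pi_i'-F'|\le Cr^2.\tag{4.5}$$

Moreover $T_{\hat\delta}=F$ on the part $H$ of the cell of $z_i$ which lies within $Cr$ of $I_*$.

On $H$ we can write $\pi_i=F\circ\chi$, with $|\chi(x)-x|\le Cr^3$ and $|\chi'-1|\le Cr^2$. Transporting $u=q\mathbf 1_H$ by $\chi$ changes it by at most $Cr^2\|u\|_1+Cr^3\mathcal V(u)$ in $\mathbb L^1$. We sum over the $n$ cells. For $q$ supported within $Cr$ of $I_*$, this gives

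$$\|(\tilde{\mathcal L}-\mathcal L_{\hat\delta})q\|_1\le C(r^2+nr^3)\|q\|_{\mathcal{BV}}\le Cn^{-5/4}\|q\|_{\mathcal{BV}}.$$

By Lemma 4.1, this applies to the functions $\mathcal L_{\hat\delta}^kg_0$, which are bounded in $\mathcal{BV}$. Telescoping as in (3.2),

$$\|\tilde f_n-f_{\hat\delta}\|_1\le Cm_nn^{-5/4}+C\rho^{m_n}=o(1/n).\tag{4.6}$$

The sequence $\hat\theta$ is tight, so Lemma 4.2 yields

$$\frac{hn}{\log n}\|\tilde f_n-f_{\theta_n/n}\|_1=\sum_{j\in\mathcal J}f(c_j)|\xi_j^+-\xi_j^-|+o_{\mathbf P}(1).$$

The absolute difference of two independent standard exponential variables is again standard exponential. Lemma 4.3(a) gives the limit law.

Now let $\theta_n=0$. On our event the normalized error is at most $C(1+|\hat\theta|)$, by (4.6) and Lemma 4.1(a), and $\hat\theta$ has exponential tails there by Lemma 3.1. The complement has probability $O(n^{-2})$, and $\|\tilde f_n-f\|_1\le2$ always. The normalized error is thus uniformly integrable, and its mean tends to $D$. □

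*Proof of Theorem 4.2.* (a) As is usual in non-regular problems [12], we give $\theta$ the uniform law on the cube $Q=[-M,M]^{\mathcal J}$. Replacing the density $f_{\theta/n}$ of $X_0$ by $f$ changes all probabilities by $o(1)$, and makes $X_0$ independent of $\theta$.

Near $c_j$ we have $F_j\ne F_{j+1}$. So $\theta'\in Q$ produces the same trajectory as $\theta$ if and only if no $z_i$ changes branch. Up to its boundary, the set of these $\theta'$ is the box

$$R=Q\cap\prod_j(\theta_j-\xi_j^-,\ \theta_j+\xi_j^+).$$

Given the observations, $\theta$ is therefore uniform on $R$. Let $\bar\theta$ be the centre of $R$, and

$$A=\Big\{\theta'\in R:\ \frac{hn}{\log n}\|\varphi_n-f_{\theta'/n}\|_1\le t\Big\}.$$

Fix $\eta>0$. By Lemma 4.2, for large $n$ the diameter of $A$ for $|\cdot|_*$ is at most $2(t+\eta)$. Hence

$$\tfrac12(A-A)\subset(R-\bar\theta)\cap\{|\cdot|_*\le t+\eta\}.$$

By the Brunn–Minkowski inequality, the volume of $\frac12(A-A)$ is at least that of $A$. It follows that

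$$\mathbf P(\theta\in A)\le\mathbf P(|\theta-\bar\theta|_*\le t+\eta)\le\mathbf P(|\theta-\hat\theta|_*\le t+\eta)+\mathbf P(\bar\theta\ne\hat\theta).$$

By Lemma 4.3(a), the first term on the right tends to $\mathbf P(\Gamma_D\le t+\eta)$. The second event requires that some $\theta_j\pm\xi_j^\pm$ leave $[-M,M]$. Its probability has upper limit at most $\sum_j1/(Mf(c_j))\le D/(\gamma M)$. Let $\eta\to0$.

(b) We use Le Cam's argument on points of superefficiency. Fix the branches, a set of indices $\mathcal J$ and a rational $\tau>0$, and let the vector $\mathbf c$ of break points vary. Let $\psi_n(\mathbf c)$ be the probability, for the corresponding map, that $\|\varphi_n-f\|_1\le\tau\log n/n$. Set $\psi_n=0$ where (2.1) fails. Let $B$ be the set of $\mathbf c$ for which the map is in $\mathcal G$, has this $\mathcal J$, and satisfies

$$\liminf_n\psi_n(\mathbf c)>\mathbf P(\Gamma_D\le h(\mathbf c)\tau).$$

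Let $\bar\psi_n(\mathbf c)$ be the mean of $\psi_n(\mathbf c+\theta/n)$ over $Q$. Translations are continuous in $\mathbb L^1$, so $\int_B(\psi_n-\bar\psi_n)\to0$. By Fatou's lemma and (a), followed by $M\to\infty$,

$$\int_B\liminf_n\psi_n\le\int_B\mathbf P(\Gamma_D\le h(\mathbf c)\tau)\,\mathrm d\mathbf c.$$

Thus $B$ is a null set. If (b) fails for some $t$, then $\mathbf c\in B$ for a rational $\tau$ slightly larger than $t/h$. The exceptional set therefore meets each translate of $\{0\}\times\mathbb R^{N-1}$ in a null set. □

## 5. Examples of dynamical systems in the class $\mathcal G$

**Theorem 5.1.** *Almost every map of $\mathcal O\cap\mathcal T_0$ belongs to $\mathcal G$.*

**Example 5.1.** The set $\mathcal O\cap\mathcal T_0$ contains open sets. Take $N=3$ and $|T'|>2$. Suppose that the interior of $I_*=F_2([c_1,c_2])$ contains $c_1$, $c_2$ and the closed images of the other two branches. If an interval contains at most one break point, its image contains an interval longer by a fixed factor. So some iterate of any interval covers $(c_1,c_2)$, and the next covers the interior of $I_*$. This is the topological mixing which gives Assumption 2.2.

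We shall perturb the values at the ends. Fix $\lambda>1$ and an integer $p$ such that

$$\varepsilon_0:=\sum_{i>p}\lambda^{-i}\le\frac{\lambda-1}{4(\lambda+1)}.$$

For each end $e=(i,c)$, take a $C^3$ function $v_e:[0,1]\to[0,1]$ with $v_e(c)=1$. The two functions of the same branch must have disjoint supports. For $a\in\mathbb R^{2N}$, let $v_a$ be the perturbation which adds $a_ev_e$ to the branch of $e$, for every $e$. Note that $|v_a(x)|\le|a|$.

A family $S_a=S+v_a$, with $a$ in an open set $\Omega$, is called *transversal* if for all $a\in\Omega$:

- $S_a\in\mathcal O$ and $\inf|S_a'|>\lambda$;
- the points $x_k^e(a)$, $1\le k\le p$, lie outside the supports of all the $v_{e'}$.

**Lemma 5.1.** *In a transversal family, $S_a\in\mathcal G$ for Lebesgue almost every $a$ such that $S_a\in\mathcal T_0$.*

*Proof of Lemma 5.1.* Suppose that $(x_1^e,\dots,x_{k-1}^e)$ has the same word for $a$ and $a'$. Then

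$$x_{i+1}^e(a)-x_{i+1}^e(a')=\beta_i\big(x_i^e(a)-x_i^e(a')\big)+v_{a-a'}(x_i^e(a')),$$

where $\beta_i$ is a value of $S_a'$ between $x_i^e(a)$ and $x_i^e(a')$. The last term vanishes for $i\le p$. Hence

$$\left|\frac{x_k^e(a)-x_k^e(a')}{\beta_1\cdots\beta_{k-1}}-(a_e-a_e')\right|\le\varepsilon_0|a-a'|.\tag{5.1}$$

For a given word, the equation $x_k^e=c_j$ thus has at most one solution on each line in the direction $a_e$. So almost every $S_a$ has no connection.

Fix $\varepsilon>0$ and $b\in\Omega$ such that $T=S_b$ is in $\mathcal T_0$ and has no connection. Let $h$ be its entropy.

• **Counting words.** For a cylinder $Z$ of $T$ of order $\ell$, let $g_Z=\sup_Z|(T^\ell)'|^{-1}$ and $d_Z=|h+\ell^{-1}\log g_Z|$. A cylinder $Z'$ of order $\ell-i$ contains at most $2+C_i|T^{\ell-i}Z'|$ cylinders of order $\ell$. By bounded distortion,

$$\sum_{Z\subset Z'}g_Z\le2\lambda^{-i}g_{Z'}+C_i'|Z'|.\tag{5.2}$$

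Taking $\lambda^i\ge4$, we see that $A:=\sup_\ell\sum_Zg_Z$ is finite. Also $A\ge1$, because $g_Z\ge|Z|$.

For fixed $i$, (2.3) and bounded distortion show that the cylinders $Z'$ containing some $Z$ with $d_Z>\varepsilon$ have total length tending to $0$ as $\ell\to\infty$. Since $i$ is arbitrary, (5.2) gives $\sum_{d_Z>\varepsilon}g_Z\to0$.

We claim that there is $C_0\ge1$, independent of $\ell$, with the following property. For $a,a'$ in a small enough ball $U=U(\ell)$ about $b$, any $\ell$ consecutive letters of a word form the word of a cylinder $Z$ of $T$, and the corresponding product of the $|\beta_i|$ is within a factor $C_0$ of $1/g_Z$. Indeed, by Lemma 2.1(a), the point at which the $i$-th factor is evaluated is within $C\lambda^{i-\ell}+1/\ell$ of every point of $T^{i-1}Z$. We may also assume that $|S_a'-T'|\le1/\ell$.

Choose $K$ with $2C_0A\le e^{K\varepsilon}$. The $d_Z$ are bounded, so we can fix $\ell$ such that

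$$\sum_ZC_0g_Ze^{Kd_Z}\le e^{2K\varepsilon},\qquad C_0A\le e^{\varepsilon\ell}.\tag{5.3}$$

For a word $w$ whose complete blocks of length $\ell$ are $Z_1,\dots,Z_m$, put $G_w=\prod_iC_0g_{Z_i}$. Then $|\beta_1\cdots\beta_{k-1}|\ge1/G_w$ in (5.1). Over the words of length $k-1$ we have $\sum_wG_w\le Ce^{\varepsilon k}$.

• **Study of the exponents.** By (5.1) and Fubini's theorem, the set of $a\in U$ for which $x_1^e$ has the word $w$ has measure at most $CG_w$. By (5.3), the words of length $m\ell$ with $\sum_id_{Z_i}>3\varepsilon m$ satisfy $\sum G_w\le e^{-K\varepsilon m}$. By the Borel–Cantelli lemma, for almost every $a\in U$, all limit points of $k^{-1}\log|(S_a^k)'(x_1^e)|$ are within $4\varepsilon$ of $h$.

The cylinder of $S_a$ with word $w$ has length at most $G_w$. So the same conclusion holds for almost every starting point in place of $x_1^e$. If $S_a\in\mathcal T_0$, it follows from (2.3) that the above limit points are within $8\varepsilon$ of the entropy of $S_a$.

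• **Study of $s_k$.** Let $y$ be a break point, or a point $x_l^{e'}$ with $l\le k$ and $(l,e')\ne(k,e)$. We show that for $s\ge0$

$$\operatorname{Leb}\{a\in U:|x_k^e-y|\le s\}\le Cse^{2\varepsilon k}.\tag{5.4}$$

Suppose first that $y$ is a break point or that $e'=e$. Fix the word $w$ of $(x_1^e,\dots,x_{k-1}^e)$ and let only $a_e$ vary. By (5.1), the increments of $x_k^e-y$ have modulus at least

$$\big(1-\varepsilon_0-(1+\varepsilon_0)/\lambda\big)\,|a_e-a_e'|/G_w,$$

and the first factor is positive. This word contributes at most $CsG_w$.

Suppose now that $e'\ne e$. Fix also the word $w'$ of $(x_1^{e'},\dots,x_{l-1}^{e'})$, and let $(a_e,a_{e'})$ vary. By (5.1), the map $(a_e,a_{e'})\mapsto(G_wx_k^e,G_{w'}x_l^{e'})$ has a 2-Lipschitz inverse. It sends the set under study into a set of area at most $2sG_wG_{w'}$. Summing over the words proves (5.4).

Taking $s=0$ shows that, almost everywhere, $s_k>0$ for all $k$. Taking $s=e^{-3\varepsilon k}$ and summing over the $O(k)$ choices of $y$, the Borel–Cantelli lemma gives $\liminf k^{-1}\log s_k\ge-3\varepsilon$ almost everywhere in $U$.

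For each $\varepsilon$, countably many balls $U$ cover all the admissible $b$. Letting $\varepsilon\to0$ along a sequence ends the proof. □

*Proof of Theorem 5.1.* Fix the branches. A first connection is an equation $F_{i_k}\circ\dots\circ F_{i_1}(c_j)=c_{j'}$, where $0<j'<N$ and the composition has derivative of modulus greater than $1$ at $c_j$. If $j\ne j'$, it defines a graph in the space of break points. If $j=j'$, its solutions $c_j$ are isolated. So the maps with a connection form a negligible set.

Let $T$ have no connection. Choose $1<\lambda<\inf|T'|$, then $p$, and then functions $v_e$ with small enough supports. There is an open neighbourhood $W$ of $T$ whose intersection with any translate of the space $\{v_a\}$ is a transversal family. By Lemma 5.1, $(W\cap\mathcal T_0)\setminus\mathcal G$ is negligible. As $\mathcal O$ is separable, countably many such $W$ suffice. □

## 6. A Central Limit Theorem for a random map

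The error in Theorem 4.1 is carried by spikes of vanishing total length, and it is smaller at a typical point. Put $\sigma^2=\lim_kk^{-1}\operatorname{Var}\log|(T^k)'(X_0)|$.

**Theorem 6.1.** *Let $(S_a)$ be a transversal family, and let $a$ be a random vector with a density, such that $T=S_a\in\mathcal T_0$ almost surely. Given $a$, let $(X_k)$ be the stationary orbit of $T$. Let $\zeta_1,\dots,\zeta_l$ be independent uniform points of $[0,1]$, independent of $a$ and of the orbit. Then*

$$\frac n{\sqrt{\log n}}\big(\tilde f_n(\zeta_i)-f(\zeta_i)\big)_{i\le l}\xrightarrow[n\to\infty]{\mathcal D}\frac\sigma{\sqrt{2h^3}}\Big(\sum_{j=1}^DE_j\mathcal N_j\Big)\big(f(\zeta_i)\big)_{i\le l}.$$

*Here $f,h,\sigma,D$ are those of $S_a$. The $E_j$ are standard exponential and the $\mathcal N_j$ standard normal, all independent of each other and of $(a,\zeta_1,\dots,\zeta_l)$.*

**Remark 6.1.** In the limit, the relative error is the same at all the points $\zeta_i$ which fall in $I_*$. The Gaussian factors come from the choice of the map, as in [4].

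*Proof of Theorem 6.1.* By Lemma 5.1, $T\in\mathcal G$ almost surely. Splitting the law of $a$ into countably many pieces, we may assume that $a$ lies in a ball, on a neighbourhood of which (2.4) holds uniformly. Put

$$K=\lceil2\log n/\log\lambda\rceil,\qquad\tau=K^{-2},\qquad r=\tau^2.$$

Let $\mathcal A_k$ be the set of parameters for which all the $x_i^e$, $1\le i<k$, are at distance more than $\tau$ from the break points. Let $\nu_e$ be the largest $k$ such that $|(T^k)'(x_1^e)|\le n/\log^3n$.

• **From parameters to initial points.** Let $Q$ be the cube of centre $b$ and radius $r$, let $k\le K$ and $a\in Q\cap\mathcal A_k$. Pull $x_k^e(a)$ back along its word, using the branches of $S_b$. Each step turns a distance $d$ from the orbit $x_i^e(a)$ into at most $(d+r)/\lambda$. So the distance stays below $r/(\lambda-1)<\tau$, and the construction is possible. We obtain a point $Y^e(a)$ with the same word under $S_b$, and $S_b^{k-1}Y^e(a)=x_k^e(a)$.

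The map $Y=(Y^e)_e$ is injective on $Q\cap\mathcal A_k$, by (5.1). The recursion leading to (5.1) and the chain rule give

$$Y^e(a)=x_1^e(b)+(a_e-b_e)+\sum_{i=1}^{k-1}\frac{v_{a-b}(x_i^e(a))}{\beta_1'\cdots\beta_i'},\tag{6.1}$$

$$\mathrm dY^e(a)u=e^{O(Kr)}\Big(u_e+\sum_{i=1}^{k-1}\frac{v_u(x_i^e(a))}{(S_a^i)'(x_1^e(a))}\Big).\tag{6.2}$$

Here $\beta_i'$ is a value of $S_b'$ within $Cr$ of $x_i^e(a)$. Thus $Y$ has a Jacobian bounded below and takes its values in a cube of side $Cr$.

Apply (2.4) to the uniform density on a side of that cube. We get $\operatorname{Leb}(Q\cap\mathcal A_k\setminus\mathcal A_{k+1})\le C\tau\operatorname{Leb}(Q)$ for $k\ge k_0$, where $k_0=O(\log K)$ is the first integer with $\alpha^{k_0}\le r$. We sum over a grid of cubes and over $k_0\le k<K$, and use $K\tau\to0$. Since also $s_{k_0}=K^{-o(1)}$ almost surely,

$$\mathbf P(a\in\mathcal A_K)\to1.\tag{6.3}$$

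• **Study of the times $\nu_e$.** Let $b$ have the law of $a$, and let $a'$ be uniform on $Q$ given $b$. The law of $a'$ tends to that of $a$ in total variation. By (6.3), $\mathbf P(a'\in\mathcal A_K\mid b)\to1$ in probability.

Fix $b$ with $S_b\in\mathcal G$, and take $k=K$. The series in (6.1) and (6.2) converge geometrically, and each term is continuous at $b$. So there is a matrix $\Lambda$ with $\|\Lambda-\mathrm{Id}\|\le\varepsilon_0$ such that, uniformly on $Q\cap\mathcal A_K$,

$$Y(a')=x_1(b)+\Lambda(a'-b)+o(r),\qquad\mathrm dY=\Lambda+o(1).$$

As $Y$ is injective, the conditional law of $Y(a')$ is close in total variation to the uniform law on a parallelepiped of size $r$. The distance tends to $0$ in probability.

Up to a proportion $o(1)$, this parallelepiped is a union of cubes of side $r^2$. On each cube the coordinates are independent. By (2.1), after $O(\log K)$ iterations of $S_b$ their laws are within $o(1)$ of the invariant law. Moreover, for $k<K$,

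$$\log|(S_{a'}^k)'(x_1^e)|=\log|(S_b^k)'(Y^e)|+O(Kr).$$

Now $\nu_e\ge k$ if and only if the left side is at most $\log n-3\log\log n$. We apply the Central Limit Theorem for Birkhoff sums of functions of bounded variation [10]. Given $b$, the variables $(\nu_e(a')-\log n/h)/\sqrt{\log n}$ converge to independent $\mathcal N(0,\sigma^2/h^3)$ variables, with the $h$ and $\sigma$ of $S_b$.

Since $a'-b\to0$, the differences $(\nu_{j^+}(a)-\nu_{j^-}(a))/\sqrt{\log n}$ converge, jointly with $a$, to conditionally independent $\mathcal N(0,2\sigma^2/h^3)$ variables. The law of $a$ is fixed, so the convergence also holds jointly with any measurable function of $a$.

• **Expansion of the error.** Fix $a$ with $S_a\in\mathcal G$, and consider those $n$ for which $a\in\mathcal A_K$. Let $|\delta|\le M/n$. As $\sum_e\int w_e=0$, formula (4.2) with $\delta'=0$ can be written

$$f_\delta-f=\sum_e\sum_{k\ge0}\Big(\mathcal L_\delta^kw_e-f_\delta\int w_e\Big).$$

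For $k\le\nu_e$, the intervals in the proof of Lemma 4.2 have length $O(\log^{-3}n)=o(\tau)$. They are therefore not cut, and their total length tends to $0$. By (4.4), $\|\mathcal L_\delta^{\nu_e}w_e\|_{\mathcal{BV}}\le C\log^3n/n$. So the terms $k\ge\nu_e$ have total $\mathbb L^1$ norm $O(\log\log n/n)$. Outside a set of vanishing length, and up to this remainder,

$$f_\delta-f=f_\delta\sum_{j\in\mathcal J}(\nu_{j^+}-\nu_{j^-})\int_{c_j}^{c_j+\delta_j}f.$$

Take $\delta=\hat\delta$. Given $a$, Lemma 4.3(a) shows that the variables $2n\int_{c_j}^{c_j+\hat\delta_j}f$ converge to independent standard exponential variables with independent random signs. Also $f_{\hat\delta}\to f$ in $\mathbb L^1$, in probability. With (4.6), (6.3) and the preceding step, this proves the theorem. □

## 7. A non-stationary case

Let $X_0'$ have any density $q\in\mathcal{BV}$, and let $X_k'=T^kX_0'$. We discard the first $m_n=\lceil\log^2n\rceil$ points and compute the estimates from $X'_{m_n},\dots,X'_{m_n+n}$.

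**Theorem 7.1.** *In this setting Theorem 3.1 remains true for $T\in\mathcal T_0$, with $C$ depending also on $\|q\|_{\mathcal{BV}}$. For $T\in\mathcal G$, so do Theorem 4.1 with $\theta_n=0$ and Application 4.1.*

*Proof of Theorem 7.1.* The retained sample is a function of $X'_{m_n}$, whose density is $\mathcal L^{m_n}q$. By (2.1), its law is within $C\rho^{m_n}=O(n^{-2})$ of the stationary law in total variation. The $\mathbb L^1$ errors of both estimates are at most $2$. Hence their distributions and their means change by $O(n^{-2})$. □
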